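\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem*{assumptionA}{Assumption A}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Yb}{\overline{Y}}
\newcommand{\cb}{\overline{c}}
\newcommand{\etab}{\overline{\eta}}
\newcommand{\hetab}{\hat{\overline{\eta}}}
\newcommand{\Db}{\overline{\mathcal{D}}}
\newcommand{\pto}{\overset{p}{\to}}
\DeclareMathOperator{\regret}{regret}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the Statistical Guarantees for\\
Fairness Aware Plug-In Algorithms}
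\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{khurana2021} showed that the fairness-aware plug-in classifier of
\citet{menon2018} is consistent. They assume consistent class probability
estimators, a continuity condition at the decision threshold, and a strong
density condition. We derive their theorem from one three-term algebraic
identity and the law of large numbers. The proof is self-contained and uses
only the first of the three assumptions. We also recover their finite sample
theorem with half the regret bound, and give a finite sample bound for the
case where the class prior is unknown.
\end{abstract}

\section{Introduction and Related Work}

A plug-in classifier is obtained by substituting estimates into the formula
for a Bayes Optimal Classifier (BOC). \citet{menon2018} found this formula
for a cost-sensitive objective that trades accuracy against fairness, and
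proposed the corresponding plug-in algorithm. The main theorem of
\citet[Theorem 3.2]{khurana2021} states that its regret tends to zero in
probability. The theorem concerns approximate Equality of Opportunity (EO),
with the sensitive attribute hidden at test time. Its proof first shows,
through four lemmas and a density assumption, that the estimated score
converges in $L^1$. It then follows \citet{narasimhan2014}, using a
continuity assumption to show that four error rates converge, and ends with
the continuous mapping theorem. We \textbf{\emph{replace both stages by one
deterministic inequality, and remove both of these assumptions}}. We also
\textbf{\emph{give a short proof of the accompanying finite sample theorem}}.

We know of no later proof of this particular theorem, but there is closely
related work. For ordinary classification, a comparison of signs bounds the
regret of a plug-in rule by the $L^1$ error of its score
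\citep[Theorem 2.2]{devroye1996}. \citet{narasimhan2015,narasimhan2022}
extend this to linear functions of the confusion matrix. Guarantees in terms
of $L^1$ errors are given for other fair plug-in algorithms by
\citet{chzhen2019}, \citet{yang2020} and \citet{denis2021}, who use the
sensitive attribute at test time, and by \citet{xian2024}, who need not.
The shortest proof we can assemble from this literature has three steps:
(i) compute the risk conditionally on the features and identify the BOC
\citep{menon2018,song2026}; (ii) compare signs; (iii) prove that the estimated
score converges in $L^1$. This route already avoids the continuity assumption.
Its step (iii) still has to handle a product of two estimators divided by a
third, one of which is evaluated at the positive label only.

We keep the classical step (ii) and dispense with (i) and (iii). The idea is
to clear the denominator of the estimated score, which does not alter the
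classifier, and to compare the resulting polynomial with \emph{the same
polynomial evaluated at the labels}. The difference is a sum of three
prediction residuals with bounded coefficients, and each is controlled
directly by the hypotheses. Controlling a loss through residuals in this way
is also the mechanism of loss outcome indistinguishability
\citep{gopalan2023}. The tools are therefore standard. Our contribution is
the choice of comparison that lets them finish the proof at once.

\section{Background and Notation}

The main text treats approximate EO with the sensitive attribute unavailable
at test time. The other three settings of \citet{khurana2021} are treated in
the supplement.

Let $(X,Y,\Yb)\sim\Prob$ consist of a feature in a measurable space $\chi$,
a label in $\{-1,1\}$ and a sensitive attribute in $\{-1,1\}$. Put
$\pi=\Prob(Y=1)$, assumed positive, and $\beta=\Prob(\Yb=1\mid Y=1)$. The
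regression functions are
\[
\eta(x)=\Prob(Y=1\mid X=x),\qquad \etab(x,y)=\Prob(\Yb=1\mid X=x,\,Y=y).
\]
Write $\mathcal D$ for the law of $(X,Y)$ and $\Db$ for the law of $(X,\Yb)$
given $Y=1$. A classifier is a measurable map $f:\chi\to\{-1,1\}$.

\begin{definition}\label{def:cs}
For $(X',Y')\sim\mathcal D'$ and a cost $c\in[0,1]$, the cost-sensitive risk
of $f$ is
\[
CS(f;\mathcal D',c)=c\,\Prob\big(f(X')=1,\,Y'=-1\big)
+(1-c)\,\Prob\big(f(X')=-1,\,Y'=1\big).
\]
\end{definition}

\begin{problem}[Cost-sensitive fairness-aware learning]\label{prob}
Given $c,\cb\in[0,1]$ and $\lambda\in\mathbb R$, find a classifier minimising
\[
R(f)=CS(f;\mathcal D,c)-\lambda\,CS(f;\Db,\cb).
\]
\end{problem}

The solution found by \citet{menon2018} is $f^*=\sign\circ\,s^*$, where
\[
s^*(x)=\Big\{1-\frac{\lambda}{\pi}\big(\etab(x,1)-\cb\big)\Big\}\eta(x)-c .
\]
We do not assume that $f^*$ is optimal, since this will follow from
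Lemma~\ref{lem:key}. Their plug-in procedure is Algorithm~\ref{alg}. We take
$\sign(0)=-1$, although any rule for ties would do. If $\hat\pi=0$ the score
is undefined, and the algorithm may return any classifier.

\begin{algorithm}[ht]
\caption{Plug-in rule of \citet{menon2018}, EO setting}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} an i.i.d.\ sample
$S=\{(x_i,y_i,\overline y_i)\}_{i=1}^n$ from $\Prob$; parameters
$c,\cb,\lambda$
\STATE \textbf{Estimate:} $\hat\pi=\frac1n\sum_{i=1}^n\ind\{y_i=1\}$
\STATE \textbf{Estimate:} class probabilities $\hat\eta:\chi\to[0,1]$ and
$\hetab:\chi\times\{-1,1\}\to[0,1]$
\STATE \textbf{Compute:}
$\hat s(x)=\big\{1-\frac{\lambda}{\hat\pi}(\hetab(x,1)-\cb)\big\}\hat\eta(x)-c$
\STATE \textbf{Return:} $\hat f=\sign\circ\,\hat s$
\end{algorithmic}
\end{algorithm}

\section{Theory}

We measure a classifier by $\regret(f)=R(f)-\inf_g R(g)$, where $g$ ranges
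over all classifiers. The symbols $\E$ and $\Prob_X$ refer to a fresh draw of
$(X,Y,\Yb)$, with the estimates held fixed. Convergence in probability,
written $\pto$, refers to the randomness of the estimates as $n\to\infty$.
We abbreviate the two label indicators and their predictions by
\[
U=\ind\{Y=1\},\qquad V=\ind\{\Yb=1\},\qquad
\hat U=\hat\eta(X),\qquad \hat V=\hetab(X,1).
\]

\subsection{Asymptotic Analysis}

Our only hypothesis is Assumption 2 of \citet{khurana2021}.

\begin{assumptionA}
$\E|\eta(X)-\hat\eta(X)|\pto0$ and $\E|\etab(X,Y)-\hetab(X,Y)|\pto0$.
\end{assumptionA}

\begin{lemma}\label{lem:key}
For any number $\hat\pi>0$ and any measurable $[0,1]$-valued
$\hat\eta,\hetab$, the classifier $\hat f=\sign\circ\,\hat s$ satisfies
\[
\pi\regret(\hat f)\le|\pi-\hat\pi|
+(\pi+|\lambda|)\,\E|\eta(X)-\hat\eta(X)|
+|\lambda|\,\E\big[U\,|\etab(X,Y)-\hetab(X,Y)|\big].
\]
\end{lemma}

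\begin{proof}
Let $f$ be any classifier, and put
$\Delta=\ind\{f(X)=1\}-\ind\{\hat f(X)=1\}$ and
\[
W=\pi(U-c)-\lambda U(V-\cb),\qquad
\hat W=\hat\pi(\hat U-c)-\lambda\hat U(\hat V-\cb).
\]
By Definition~\ref{def:cs}, switching a prediction from $-1$ to $1$ lowers
the loss by $U-c$ in the first risk and by $V-\cb$ in the second. The second
risk is conditional on $Y=1$, that is, weighted by $U/\pi$. Hence
\begin{equation}\label{eq:risk}
\pi\{R(\hat f)-R(f)\}=\E[\Delta W].
\end{equation}
Since $\hat W=\hat\pi\hat s(X)$, we have $\hat f(X)=\sign\hat W$, and so
$\Delta\hat W\le0$. Thus $\E[\Delta W]\le\E[\Delta(W-\hat W)]$. Now
\begin{equation}\label{eq:identity}
W-\hat W=(\hat U-c)(\pi-\hat\pi)
+\{\pi-\lambda(\hat V-\cb)\}(U-\hat U)-\lambda U(V-\hat V).
\end{equation}
Multiply by $\Delta$ and take expectations. The coefficient of $U-\hat U$ is
a function of $X$, so in that term $U$ may be replaced by $\eta(X)$. The
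coefficient of $V-\hat V$ is a function of $(X,Y)$, so $V$ may be replaced by
$\etab(X,Y)$; also $U\hat V=U\hetab(X,Y)$. As $|\Delta|$, $|\hat U-c|$ and
$|\hat V-\cb|$ are at most $1$, the three expectations are bounded by the
three terms in the statement. Take the supremum over $f$.
\end{proof}

With the true values $(\pi,\eta,\etab)$ as estimates, the bound is zero. So
$f^*$ is optimal, and $\regret(f)=R(f)-R(f^*)$. This is the regret of
\citet{khurana2021}, whose performance measure is $-R$. The next theorem
therefore contains their Theorem 3.2.

\begin{theorem}\label{thm:main}
Under Assumption A, the output of Algorithm~\ref{alg} satisfies
$\regret(\hat f)\pto0$, that is, $R(\hat f)\pto R(f^*)$.
\end{theorem}

\begin{proof}
By the law of large numbers $\hat\pi\pto\pi>0$. So Lemma~\ref{lem:key}
applies with probability tending to one, and its first term tends to zero in
probability. The other two do so by Assumption A, as $U\le1$.
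\end{proof}

This completes the proof of the main theorem. Everything below is additional.

\begin{remark}
The bound does not involve $c$ or $\cb$, and increases with $|\lambda|$.
Consistency therefore persists if all three parameters are tuned on the
training sample, with $\lambda$ in a fixed bounded set.
\end{remark}

The original proof also shows that the individual error rates converge. It
uses Assumption 1 of \citet{khurana2021}, the continuity condition, which
amounts to $\Prob_X(s^*=0)=0$. We can recover this by-product as well.

\begin{corollary}\label{cor:rates}
If Assumption A holds and $\Prob_X(s^*=0)=0$, then
$\Prob_X(\hat f\ne f^*)\pto0$. Consequently, conditionally on any fixed event
of positive probability, the prediction rates of $\hat f$ converge in
probability to those of $f^*$.
\end{corollary}

\begin{proof}
Since $\E[UV\mid X]=\eta(X)\etab(X,1)$, we have $\E[W\mid X]=\pi s^*(X)$.
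Then \eqref{eq:risk} with $f=f^*$ gives
$\regret(\hat f)=\E[\,|s^*(X)|\,\ind\{\hat f(X)\ne f^*(X)\}]$. Hence
$\Prob_X(\hat f\ne f^*)\le\Prob_X(|s^*|\le\tau)+\regret(\hat f)/\tau$ for
every $\tau>0$. Let $n\to\infty$ and then $\tau\to0$.
\end{proof}

\begin{remark}
An argument through convergence of the rates cannot give
Theorem~\ref{thm:main} in full. Let $\chi$ be a single point, $\lambda=0$,
$\eta=c=\frac12$ and $\hat\eta=\hat\pi$. The regret is always zero, but the
true positive rate of $\hat f$ takes each of the values $0$ and $1$ with
probability tending to $\frac12$.
\end{remark}

\subsection{Non-Asymptotic Analysis}

Lemma~\ref{lem:key} is already a finite sample statement. To compare with
\citet{khurana2021}, we now use their notion of sample complexity.

\begin{definition}
Let $m_\eta((\epsilon,\delta'),\delta)$ be the least sample size, possibly
infinite, from which onwards
$\Prob_X(|\eta-\hat\eta|\ge\epsilon)\le\delta'$ holds with probability at
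least $1-\delta$. Define $m_{\etab}$ in the same way for $\etab(\cdot,1)$ and
$\hetab(\cdot,1)$.
\end{definition}

Fix $\epsilon,\delta,\delta'\in(0,\frac12)$ and put
$n_0=\max\{m_\eta((\epsilon,\frac{\delta'}2),\frac\delta8),\,
m_{\etab}((\epsilon,\frac{\delta'}2),\frac\delta8)\}$. For $n\ge n_0$, a union
bound shows that, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:event}
\Prob_X\big(|\eta-\hat\eta|\ge\epsilon\big)\le\delta'/2
\quad\text{and}\quad
\Prob_X\big(|\etab(\cdot,1)-\hetab(\cdot,1)|\ge\epsilon\big)\le\delta'/2 .
\end{equation}
Let $\phi(v,u)=\{1-\frac\lambda\pi(v-\cb)\}u-c$. Let $X_M$ be the set of $x$
for which $\phi$ has a zero in the axis-parallel square of side $2\epsilon$
centred at $(\etab(x,1),\eta(x))$. For $\pi,\beta\in(0,1)$, the constants of
\citet[Theorem 3.5]{khurana2021} are $B=\delta'+\Prob_X(X_M)$ and
\[
Q=4\max\Big\{\frac{B}{1-\pi},\frac{B}{\pi\beta},\frac{B}{\pi(1-\beta)}\Big\}
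\max\big\{c(1-\pi),\,(1-c)\pi,\,|\lambda|\cb(1-\beta),\,
|\lambda|(1-\cb)\beta\big\}.
\]
For known $\pi$, $n\ge n_0$ and any $t>Q$, they obtain $\regret(\hat f)\le t$
with probability at least $1-\delta$. The following is stronger. The
observation about squares is theirs, and \eqref{eq:risk} replaces their
separate analysis of four error rates.

\begin{theorem}\label{thm:finite}
Run Algorithm~\ref{alg} with $\hat\pi=\pi$ and $n\ge n_0$. Then
$\regret(\hat f)\le Q/2$ with probability at least $1-\delta/4$.
\end{theorem}

\begin{proof}
Suppose \eqref{eq:event} holds. For $x\notin X_M$, the continuous function
$\phi$ has constant sign on the square of $x$. So $\hat f(x)=f^*(x)$, unless
one of the two estimates errs by at least $\epsilon$ at $x$. Thus
$\Prob_X(\hat f\ne f^*)\le B$, and \eqref{eq:risk} with $f=f^*$ gives
\[
\regret(\hat f)\le\frac{B\,\|W\|_\infty}{\pi}
\le\max\{Bc,\,B(1-c)\}
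+\max\Big\{\frac{B|\lambda|\cb}{\pi},\,\frac{B|\lambda|(1-\cb)}{\pi}\Big\}.
\]
Each of the four numbers on the right is at most $Q/4$. To see this, multiply
the four entries of the second maximum in $Q$ by $\frac B{1-\pi}$,
$\frac B{\pi\beta}$, $\frac B{\pi(1-\beta)}$ and $\frac B{\pi\beta}$
respectively.
\end{proof}

Since $X_M$ contains $\{s^*=0\}$, the constant $Q$ need not tend to zero with
$\epsilon$ and $\delta'$. The next bound always does, and it allows $\pi$ to
be estimated.

\begin{corollary}
Let $\epsilon<\pi$ and $n\ge\max\{n_0,\log(4/\delta)/(2\epsilon^2)\}$. With
probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
$\regret(\hat f)\le(1+|\lambda|)(2\epsilon+\delta')/\pi$.
\end{corollary}

\begin{proof}
By the inequality of \citet{hoeffding1963}, $|\hat\pi-\pi|>\epsilon$ has
probability at most $2e^{-2n\epsilon^2}\le\delta/2$. So with probability at
least $1-\delta$, both \eqref{eq:event} and $|\hat\pi-\pi|\le\epsilon$ hold.
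Then $\hat\pi>0$, and both expectations in Lemma~\ref{lem:key} are at most
$\epsilon+\delta'/2$. The lemma gives
$\pi\regret(\hat f)\le(1+\pi+2|\lambda|)(\epsilon+\delta'/2)$, and $\pi\le1$.
\end{proof}

\section{Fairness under Differential Privacy}

The private algorithm of \citet{khurana2021} replaces $\hetab$ by a noisy
version. Lemma~\ref{lem:key} holds for arbitrary estimates, so it bounds the
regret of that algorithm too. Consider their instantiation by output
perturbation \citep{chaudhuri2011}. There $\hetab(x,y)$ is a $1$-Lipschitz
function of a parameter in $\mathbb R^k$, to which one adds noise $b$ with
density proportional to $\exp(-n\Lambda\epsilon_p\|b\|_2/2)$. Here $\Lambda$
is the regularisation weight and $\epsilon_p$ the privacy parameter.

The noise moves $\hetab$ by at most $\|b\|_2$ at every point, and $\E U=\pi$.
So the bound on $\regret(\hat f)$ grows by at most $|\lambda|\,\|b\|_2$. In
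polar coordinates, $\|b\|_2$ is seen to have a Gamma law with mean
$2k/(n\Lambda\epsilon_p)$. For fixed $k$, the private algorithm is therefore
consistent whenever the unperturbed estimators satisfy Assumption A and
$n\Lambda\epsilon_p\to\infty$.

\section{Conclusion and Future Work}

The consistency of the fairness-aware plug-in algorithm follows from
identity~\eqref{eq:identity}, with no condition on the distribution beyond
$\pi>0$. Like the original theorem, this is a statement about the penalised
objective of Problem~\ref{prob}. Meeting a prescribed fairness constraint
also requires choosing $\lambda$, and possibly randomising at ties. It would
be interesting to find an equally short analysis of that problem.

\appendix
\section{Supplement: Asymptotic Analysis in the Other Settings}

\subsection{Equality of Opportunity, sensitive attribute available at test time}

As in \citet{menon2018}, regard $(X,\Yb)$ as the feature. Then $\etab=V$ is
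known, and we take $\hetab=\etab$. The score of Algorithm~\ref{alg} becomes
\[
\hat s(x,\overline y)
=\Big\{1-\frac\lambda{\hat\pi}\big(\ind\{\overline y=1\}-\cb\big)\Big\}
\hat\eta(x,\overline y)-c,
\]
and the last term of Lemma~\ref{lem:key} vanishes. Consistency follows from
$\E|\eta(X,\Yb)-\hat\eta(X,\Yb)|\pto0$ alone. This is Theorem B.7 of
\citet{khurana2021} without its continuity assumption.

\subsection{Demographic Parity, sensitive attribute unavailable at test time}

Here $\Db$ is the law of $(X,\Yb)$, $\etab(x)=\Prob(\Yb=1\mid X=x)$ and
$\hat s=\hat\eta-c-\lambda(\hetab-\cb)$. The second risk carries no weight
$U/\pi$, so $R(\hat f)-R(f)=\E[\Delta W]$ with $W=U-c-\lambda(V-\cb)$. Again
$\Delta\hat s(X)\le0$, and
\[
W-\hat s(X)=\big(U-\hat\eta(X)\big)-\lambda\big(V-\hetab(X)\big).
\]
Multiplying by $\Delta$ and conditioning on $X$ gives
\[
\regret(\hat f)\le\E|\eta(X)-\hat\eta(X)|+|\lambda|\,\E|\etab(X)-\hetab(X)|.
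\]
So $L^1$ consistency of the two estimators suffices.

\subsection{Demographic Parity, sensitive attribute available at test time}

Apply the last bound with feature $(X,\Yb)$ and $\hetab=\etab=V$. It reads
$\regret(\hat f)\le\E|\eta(X,\Yb)-\hat\eta(X,\Yb)|$.

\begin{remark}
For Demographic Parity, Sections B.3 and B.4 of \citet{khurana2021} write the
fairness term as a class-balanced risk, but keep the score
$s^*=\eta-c-\lambda(\etab-\cb)$ belonging to the unbalanced risk used above.
The classifier $f^*=\sign\circ\,s^*$ need not be optimal for the balanced
objective. Read literally, their Theorems B.9 and B.11 say that the balanced
objective at $\hat f$ converges to its value at $f^*$, under assumptions
that force $s^*\ne0$ almost surely. This also follows here. The conditional
mean of $W$ given the feature is $s^*$, so the proof of
Corollary~\ref{cor:rates} applies. All four error rates then converge, and
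hence so does any fixed linear combination of them.
\end{remark}

\end{document}
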